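\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathcal{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{A Short Analysis of Batched Thompson Sampling\\ for Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the two regret-batches tradeoffs that Karpov and Zhang established for batched Thompson sampling with two arms. Both follow from one inequality, which compares the Thompson samples with a single random variable whose law does not depend on the history. The proof needs no formula for the sampling probabilities, so it also covers every fixed number of arms.
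\end{abstract}

\section{Introduction}

Thompson sampling (TS)~\cite{Tho33} plays each action with the probability that it is the best one under the current beliefs. Its regret is well understood when the beliefs are revised after every observation~\cite{AG17}. In applications such as clinical trials, however, observations arrive in groups and only a few revisions are possible.

Karpov and Zhang~\cite{KZ21} designed two TS algorithms for this setting. For two arms, they bounded the regret of each in terms of the number of revisions. This paper gives a simpler proof of both theorems, for the same algorithms and parameters.

\medskip
\noindent{\bf Multi-Armed Bandits.\ \ }
There are $N\ge 2$ arms and a budget of $T>N$ pulls. Each pull of arm $i\in[N]=\{1,\dots,N\}$ returns an independent reward from a fixed distribution on $[0,1]$ with unknown mean $\mu_i$. In the analysis we number the arms so that $\mu_1$ is the largest mean. We put $\Delta_i=\mu_1-\mu_i$, and $\Delta=\Delta_2$ when $N=2$. The regret is
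\[
\Reg_T=\sum_{i:\Delta_i>0}R_i,\qquad\text{where } R_i=\Delta_i\cdot(\text{number of pulls of arm } i).
\]
A batched algorithm chooses all pulls of a batch before seeing any of their rewards.

\medskip
\noindent{\bf Thompson Sampling.\ \ }
Gaussian TS perturbs the empirical mean of each arm by independent normal noise and plays the arm with the largest perturbed value. The algorithms of~\cite{KZ21} compute, once per batch, the probability that each arm wins this comparison. They discard the arms that are unlikely to win and divide the batch among the others in proportion to these probabilities.

\medskip
\noindent{\bf Our Contributions.\ \ }
Theorems 1 and 7 of~\cite{KZ21} bound the expected regret for two arms and batch parameter $M$ by $O(T^{1/M}\ln T/\Delta)$ and $O(T^{1/(2-2^{1-M})}\sqrt{\ln T})$, respectively. They are the case $N=2$ of Theorems~\ref{thm:dep} and~\ref{thm:indep} below. We simplify the original proof in two ways.

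First, that proof rests on two lemmas, each of which estimates the mean and variance of a difference of two Gaussians and then evaluates the normal distribution function. One shows that the better arm survives, and the other that the worse arm is discarded once its number of pulls passes a threshold. We replace both calculations by the pointwise inequality~\eqref{eq:coupling}.

Second, that proof locates the batch in which the threshold is crossed. This takes a bound on the growth of each arm's pull count for the first theorem, and three cases for the second. We need no threshold, no per-arm growth bound and no case analysis on the gap. Each theorem follows from Lemma~\ref{lem:main} and one inequality between consecutive batch endpoints.

The Gaussian formula is what ties the original proof to two arms. Without it, the same lines prove both bounds for every fixed $N$, so we write them in that generality. Constants hidden by $O(\cdot)$ depend only on $N$. The only theorem we quote is Hoeffding's inequality.

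\medskip
\noindent{\bf Related Work.\ \ }
The closest work is~\cite{KZ21}, which contains the only earlier proof of these theorems that we know of. We keep its standard concentration event, and its observation that pruning makes the pull counts of the surviving arms comparable. Both are proved again below.

Perchet et al.~\cite{PRCS16} studied the two kinds of batch schedule for two arms. Gao et al.~\cite{GHRZ19} and Esfandiari et al.~\cite{EKMM21} treated $N$ arms. Their algorithms explore the active arms equally and eliminate by confidence intervals. We borrow their final step, which bounds the regret of an arm by looking at the last batch in which it is active; see the proofs of \cite[Theorem~4]{GHRZ19} and \cite[Theorem~5.1]{EKMM21}.

Karbasi et al.~\cite{KMS21} and Kalkanl{\i} and \"Ozg\"ur~\cite{KO21} analyzed other batched TS algorithms, which use $O(N\log T)$ adaptively sized batches. Finally, the idea of viewing a Thompson sample as an estimate plus scaled noise, and using only concentration and anti-concentration of that noise, comes from work on linear bandits by Agrawal and Goyal~\cite{AG13} and Abeille and Lazaric~\cite{AL17}. We apply it to the pruning rule.

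\section{Instance-Dependent Algorithm}
\label{sec:dep}

We use the notation of~\cite{KZ21}. When batch $r$ begins, $I^{(r)}$ is the set of surviving arms, $T_i^{(r)}$ is the number of pulls allotted to arm $i$ so far, and $\mu_i^{(r)}$ is its empirical mean. The total allotment is $T^{(r)}=\sum_{i\in[N]}T_i^{(r)}$.

Algorithm~\ref{alg:dep} restates the first algorithm of Karpov and Zhang. The parameter $\alpha$ scales the noise, $\beta$ sets the pruning level, and the batch lengths follow a geometric schedule.

\begin{algorithm}[ht]
\caption{Batched-TS-D$(N,T,\alpha,\beta,M)$, from \cite{KZ21}}
\label{alg:dep}
$\gamma\gets T^{1/M}$, $I^{(1)}\gets[N]$\;
take one initial pull of every arm, so that $T_i^{(1)}=1$ and $T^{(1)}=N$\;
\For{$r=1,\dots,M$, as long as pulls remain}{
  let $X_i\sim\N\big(\mu_i^{(r)},\alpha/T_i^{(r)}\big)$, $i\in I^{(r)}$, be independent\;
  $q_i^{(r)}\gets\Pr\big[X_i>X_j\text{ for all }j\in I^{(r)}\setminus\{i\}\big]$ for each $i\in I^{(r)}$\;
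  $I^{(r+1)}\gets\big\{i\in I^{(r)}: q_i^{(r)}\ge\max_j q_j^{(r)}/\beta\big\}$\;
  $T^{(r+1)}\gets\min\big\{T^{(r)}+|I^{(r+1)}|\,\gamma^r,\ T\big\}$\label{ln:grid}\;
  divide $T^{(r+1)}-T^{(r)}$ pulls among the arms $i\in I^{(r+1)}$ in proportion to $q_i^{(r)}$\;
  make these pulls and record the new values $T_i^{(r+1)}$ and $\mu_i^{(r+1)}$\;
}
\end{algorithm}

Two conventions apply here and in Section~\ref{sec:indep}.
\begin{enumerate}
\item The allotments need not be integers, and \cite{KZ21} does not specify a rounding. We round cumulatively: arm $i$ has been pulled $\lceil T_i^{(r)}\rceil$ times when batch $r$ begins, and the run stops at the $T$-th pull. Since every other arm has allotment at least $1$, we have $\lceil T_i^{(r)}\rceil\le T^{(r)}$.
\item Batch $r$ means the $r$-th iteration of the loop. In~\cite{KZ21} the initial pulls are left out of the batch count in Theorem~1 and included in Theorem~7. Our statements count in the same way.
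\end{enumerate}

\noindent{\bf Analysis.\ \ }
For $N=2$, the parameters below are exactly the values $\alpha=\ln(2T)$ and $\beta=100$ of~\cite{KZ21}.

\begin{theorem}
\label{thm:dep}
Let $\alpha=\ln(NT)$, $\beta=10^N$ and $M\ge1$. Batched-TS-D finishes within $M$ batches after the initial pulls, and
\[
\bE[\Reg_T]=O\Big(\sum_{i:\Delta_i>0}\frac{T^{1/M}\ln T}{\Delta_i}\Big).
\]
For two arms this is $O(T^{1/M}\ln T/\Delta)$.
\end{theorem}

The factor $T^{1/M}$ is at most $2$ once $M\ge\log_2T$.

\begin{corollary}
For two arms and $M=\lceil\log_2T\rceil$, the expected regret of Batched-TS-D is $O(\ln T/\Delta)$.
\end{corollary}

The rest of this section proves Theorem~\ref{thm:dep}.

\begin{lemma}[Hoeffding's inequality~\cite{Hoe63}]
\label{lem:hoeffding}
If $\bar Y$ is the average of $n$ independent $[0,1]$-valued random variables, then $\Pr\big[|\bar Y-\bE[\bar Y]|>x\big]\le2e^{-2nx^2}$ for every $x>0$.
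\end{lemma}

Draw $T$ rewards for each arm in advance. Let $\E$ be the event that, for all $i\in[N]$ and $n\in[T]$, the average of the first $n$ rewards of arm $i$ is within $\sqrt{\alpha/n}$ of $\mu_i$. By Lemma~\ref{lem:hoeffding} and a union bound, $\E$ fails with probability at most $2NTe^{-2\alpha}\le1/T$. Its failure therefore adds at most $1$ to the expected regret.

The next lemma says that only arms with small gaps take part in late batches. It holds for any rule for choosing the batch lengths.

\begin{lemma}
\label{lem:main}
There is a constant $C\ge N$, depending only on $N$, such that on $\E$,
\[
\Delta_i^2\,T^{(r)}\le C\alpha\qquad\text{for every batch $r$ and every } i\in I^{(r+1)}.
\]
\end{lemma}

\begin{proof}
Let $G_1,\dots,G_N$ be independent standard normal variables and let $W=1+\max_jG_j$. Put $\delta=1/(N\beta)$, and choose $w\ge1$, depending only on $N$, with $\Pr[W>w]<\delta$. Fix rewards for which $\E$ holds. This fixes the run, and the probabilities below refer only to the $G_j$.

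Consider a batch $r$ with $1\in I^{(r)}$, and write $s_i=(\alpha/T_i^{(r)})^{1/2}$. By symmetry of the normal law, we may realize the samples as $X_1=\mu_1^{(r)}-s_1G_1$ and $X_i=\mu_i^{(r)}+s_iG_i$ for $i\ne1$. On $\E$ we have $|\mu_i^{(r)}-\mu_i|\le s_i$ for every arm, so
\begin{equation}
\label{eq:coupling}
X_i-X_1\le(s_1+s_i)\,W-\Delta_i\qquad\text{for all } i\in I^{(r)}\setminus\{1\}.
\end{equation}
In particular, arm $1$ wins whenever $W<0$. Since $\Pr[G_1<-1]=0.158\ldots>1/10$, this gives $q_1^{(r)}>10^{-N}=1/\beta$, and arm $1$ is kept. By induction, $1\in I^{(r)}$ and~\eqref{eq:coupling} hold in every batch.

The winning probabilities sum to $1$, so the largest is at least $1/N$, and that of any kept arm is at least $\delta$. Thus, for $i\in I^{(r+1)}\setminus\{1\}$, inequality~\eqref{eq:coupling} gives
\[
\delta\le q_i^{(r)}\le\Pr[X_i>X_1]\le\Pr\Big[W>\frac{\Delta_i}{s_1+s_i}\Big],
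\qquad\text{whence}\qquad \Delta_i\le w\,(s_1+s_i).
\]
For the same reason, each arm $j\in I^{(r)}$ was allotted at least a $\delta$ fraction of every earlier batch, as well as a $1/N$ fraction of the initial pulls. Hence $T_j^{(r)}\ge\delta T^{(r)}$, and so $(s_1+s_i)^2\le4\alpha/(\delta T^{(r)})$. As $\Delta_1=0$, the lemma follows with $C=4w^2/\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dep}]
Since $\gamma^M=T$, the budget is spent within $M$ batches. If batch $r$ takes place, then the preceding batch (the initial pulls, if $r=1$) had its full length $|I^{(r)}|\gamma^{r-1}$. This length is at most $T^{(r)}$, so
\[
T^{(r+1)}\le T^{(r)}+|I^{(r)}|\gamma^r\le2\gamma\,T^{(r)}.
\]
Assume $\E$ and let $\Delta_i>0$. If arm $i$ receives only its initial pull, then $R_i\le1$. Otherwise, let $r$ be the last batch in which it is pulled. Lemma~\ref{lem:main} gives
\[
R_i\le\Delta_iT^{(r+1)}\le2\gamma\,\Delta_iT^{(r)}\le2C\gamma\alpha/\Delta_i.
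\]
The right-hand side exceeds $1$, so $\bE[\Reg_T]\le1+2C\gamma\alpha\sum_{i:\Delta_i>0}1/\Delta_i$.
\end{proof}

To have $M$ batches \emph{including} the initial pulls, one can set $q_i^{(1)}=1/N$ and merge those pulls with batch $1$. The bound is unchanged: batch $1$ then keeps every arm with share $1/N\ge\delta$, and the case $r=1$ of Lemma~\ref{lem:main} is immediate from $T^{(1)}=N\le C\alpha$.

\section{Instance-Independent Algorithm}
\label{sec:indep}

The second algorithm of~\cite{KZ21} differs from the first only in its batch endpoints, which are fixed in advance. It is restated as Algorithm~\ref{alg:indep}.

\begin{algorithm}[ht]
\caption{Batched-TS-I$(N,T,\alpha,\beta,M)$, from \cite{KZ21}}
\label{alg:indep}
$a\gets(T-N)^{1/(2-2^{1-M})}$\;
$u_0\gets1$, and $u_r\gets a\sqrt{u_{r-1}}$ for $r=1,\dots,M$\;
run Algorithm~\ref{alg:dep} with Line~\ref{ln:grid} replaced by $T^{(r+1)}\gets\lfloor u_r\rfloor+N$\;
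\end{algorithm}

\noindent{\bf Analysis.\ \ }
Lemma~\ref{lem:main} applies as it stands.

\begin{theorem}
\label{thm:indep}
Let $\alpha=\ln(NT)$, $\beta=10^N$ and $M\ge1$. Batched-TS-I finishes within $M+1$ batches, the initial pulls included, and
\[
\bE[\Reg_T]=O\big(T^{1/(2-2^{1-M})}\sqrt{\ln T}\big).
\]
\end{theorem}

\begin{proof}
The sequence $u_r=a^{2-2^{1-r}}$ is nondecreasing and ends at $u_M=T-N$, which gives the batch count. Since $u_{r-1}\le\lfloor u_{r-1}\rfloor+N=T^{(r)}$, we have $T^{(r+1)}\le N+a\sqrt{T^{(r)}}$.

Assume $\E$. As before, either $R_i\le1$ or there is a last batch $r$ in which arm $i$ is pulled, and then Lemma~\ref{lem:main} gives
\[
R_i\le\Delta_iT^{(r+1)}\le N+a\,\Delta_i\sqrt{T^{(r)}}\le N+a\sqrt{C\alpha}.
\]
Therefore $\bE[\Reg_T]\le1+(N-1)\big(N+a\sqrt{C\alpha}\big)$.
\end{proof}

The exponent $1/(2-2^{1-M})$ is at most $1/2+2^{-M}$, so $a\le4\sqrt T$ once $M\ge\log_2\log_2T-1$.

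\begin{corollary}
For $T\ge5$ and $M=\lceil\log_2\log_2T\rceil-1$, Batched-TS-I attains expected regret $O(\sqrt{T\ln T})$ within $\lceil\log_2\log_2T\rceil$ batches.
\end{corollary}

\section{Concluding Remarks}

We have derived both theorems of Karpov and Zhang from inequality~\eqref{eq:coupling}. The shorter proof also gives smaller constants. For $N=2$ we may take $w=4$, because $\Pr[W>4]\le2\Pr[G_1>3]<0.003<1/200$. Then $C=12800$, and the two bounds read
\[
1+25600\,\frac{T^{1/M}\ln(2T)}{\Delta}
\qquad\text{and}\qquad
3+114\,T^{1/(2-2^{1-M})}\sqrt{\ln(2T)}.
\]
The corresponding leading constants in~\cite{KZ21} are $2\cdot10^6$ and $2000$.

Karpov and Zhang asked for tight bounds for general $N$. Our theorems extend their dependence on $T$ and $M$ to every fixed $N$, but $\beta$ and $C$ grow exponentially with $N$. We do not know whether other parameters give these algorithms the optimal dependence on $N$.

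\end{document}
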